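# The number of tolerance splittings needed to approximate the ε-subdifferential of a composed convex function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a closedness type regularity condition, Boţ, Hodrea and Wanka write the $\varepsilon$-subdifferential of $f+g\circ h$ as a union over all splittings $\varepsilon=\varepsilon_1+\varepsilon_2+\varepsilon_3$. We determine how far this union can be thinned out on $\mathbb R^n$, $n\ge2$, for $\varepsilon>0$ and at interior points of the domain. We ask that the closed convex hull of the retained sets approximate the $\varepsilon$-subdifferential up to $\delta$ times its diameter. In the worst case, the least number of splittings has the exact order $\delta^{-(n-1)/2}$ for $n\le4$, $\delta^{-2}/\log^4(1/\delta)$ for $n=5$, and $\delta^{-2}$ for $n\ge6$. Real-valued piecewise linear functions attain the lower bounds. For the formulae with two tolerances the exceptional dimension is three, where the order is $\delta^{-1}/\log^2(1/\delta)$.

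**Key Words.** composed convex functions, $\varepsilon$-subdifferential, approximation of convex sets, lower bounds, Sard's theorem

## 1 Introduction

A point solves a convex minimization problem up to a tolerance $\varepsilon$ exactly when zero is an $\varepsilon$-subgradient of the objective there. If the objective is built from several functions, each of them uses a share of the tolerance, and the shares are not known beforehand. For this reason the rules of $\varepsilon$-subdifferential calculus contain a union over a continuum of splittings (see [8, 12]).

For $f+g\circ h$, Boţ, Hodrea and Wanka [4] obtained such a rule with three shares and proved it equivalent to a closedness condition. The regularity condition therefore cannot be weakened. Later work extended the equivalence to perturbation functions [3], and characterized zero duality gap for sums through equal shares enlarged by a constant factor [2]. We consider a different possible improvement, namely replacing the triangle of splittings by a small finite set.

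Two estimates follow from standard ideas. A regular grid of about $\delta^{-2}$ splittings gives relative accuracy $\delta$. If one also takes convex hulls, the polyhedral approximation of Dudley [6] and Bronshtein and Ivanov [5] shows that about $\delta^{-(n-1)/2}$ splittings suffice in $\mathbb R^n$. We know of no earlier lower bound, and of no better upper bound. We prove that, under the condition of [4] and at interior points of the domain, the worst-case order for approximation by convex hulls is

$$
\delta^{-(n-1)/2}\quad(2\le n\le4),\qquad \frac{\delta^{-2}}{\log^4(1/\delta)}\quad(n=5),\qquad \delta^{-2}\quad(n\ge6).
$$

So from dimension six on, full knowledge of the data cannot improve on the order of the regular grid. In dimension five, where the two standard estimates coincide, neither is sharp.

Section 2 contains the geometric part of the argument, which concerns approximating a projection of a convex set by finitely many parallel sections. The logarithm comes from a discrete estimate of Sard type. Section 3 proves the upper and lower bounds for $f+g\circ h$. Section 4 finds the exact orders for the three special cases treated in [4].

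## 2 Preliminary notions and results

We write $|\cdot|$ for the Euclidean norm, $B$ for its closed unit ball, $\|\cdot\|$ for the maximum norm and $\#Z$ for the cardinality of $Z$. We put $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The letters $m,r$ denote positive integers. Positive constants $c,C$ depend only on the dimensions and may change from line to line. For $R\ge1$ let

$$
\Phi_{m,r}(R)=\begin{cases}R^m,& m<2r,\\ R^m/\log^m(2R),& m=2r,\\ R^{2r},& m>2r.\end{cases}
$$

For a proper function $F$ on $\mathbb R^n$, $x\in\operatorname{dom}F$ and $\varepsilon\ge0$,

$$
\partial_\varepsilon F(x)=\{p:\ \langle p,y-x\rangle\le F(y)-F(x)+\varepsilon\ \text{ for all }y\}.
$$

The same definition applies in locally convex spaces. If $F$ is convex on $\mathbb R^n$ and $x\in\operatorname{int}\operatorname{dom}F$, this set is nonempty, convex and compact.

We use two classical results.

* **John's theorem** [9]. Every convex body $H\subseteq\mathbb R^k$ satisfies $v+\mathcal E\subseteq H\subseteq v+k\mathcal E$ for some point $v$ and some ellipsoid $\mathcal E$ centred at $0$. If $H=-H$, one can take $v=0$.
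* **The Sobolev inequality** [7]. If $m\ge2$ and $\chi:\mathbb R^m\to\mathbb R$ is Lipschitz with compact support, then $\big(\int|\chi|^{m/(m-1)}\big)^{1-1/m}\le C\int|\nabla\chi|$.

**Definition 1** Let $(S(\sigma))_{\sigma\in\Delta}$ be a family of subsets of $\mathbb R^n$ whose union $P$ is nonempty, convex and compact. A nonempty finite set $\Sigma\subseteq\Delta$ is *$\delta$-sufficient* if

$$
P\subseteq\operatorname{cl}\operatorname{conv}\bigcup_{\sigma\in\Sigma}S(\sigma)+\delta\operatorname{diam}(P)B.
$$

By separation, this means that for all unit vectors $d$

$$
\max_{\sigma\in\Sigma}\ \sup_{p\in S(\sigma)}\langle d,p\rangle\ \ge\ \max_{p\in P}\langle d,p\rangle-\delta\operatorname{diam}(P).\tag{1}
$$

Both the upper and the lower bounds will be reduced to the following configurations.

**Definition 2** A finite set $Z\subseteq\mathbb R^m$ is *$r$-admissible* if there is a map $\tau:Z\to\mathbb R^r$ such that

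$$
1\le\|\tau(z)-\tau(z')\|\le|z-z'|^2\quad\text{for all distinct }z,z'\in Z.
$$

The next construction is a finite version of the Cantor sets behind Whitney's example [10].

**Lemma 1** For every $R\ge1$ the cube $[0,R]^m$ contains an $r$-admissible set with at least $c\,\Phi_{m,r}(R)$ points.

**Proof.** Put $\alpha=2^r$ and $\beta=2^m$, and fix a bijection $\pi:\{0,\dots,\alpha-1\}^m\to\{0,\dots,\beta-1\}^r$. Define

$$
g_j=\beta^{(j+1)/2},\qquad w_0=0,\qquad w_{j+1}=w_j+(\alpha-1)(w_j+g_j).
$$

To each word $(\omega_0,\dots,\omega_{J-1})$ with letters in $\{0,\dots,\alpha-1\}^m$ assign

$$
z=\sum_{j<J}(w_j+g_j)\,\omega_j\in[0,w_J]^m,\qquad \tau=\sum_{j<J}\beta^j\pi(\omega_j).
$$

If $j$ is the last position at which two words differ, then $|z-z'|\ge g_j$ and $1\le\|\tau-\tau'\|\le\beta^{j+1}=g_j^2$. We thus obtain an admissible set of $2^{mrJ}$ points. The recursion gives

$$
w_J=(\alpha-1)\,2^{rJ}\sum_{j=1}^J2^{(m/2-r)j}.
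$$

Take the largest $J$ with $w_J\le R$. Then $J+1\le C\log(2R)$. Since $R<w_{J+1}$, the number $R$ is at most $C2^{rJ}$, $C(J+1)2^{rJ}$ or $C2^{mJ/2}$, according as $m<2r$, $m=2r$ or $m>2r$. In each case $2^{mrJ}\ge c\,\Phi_{m,r}(R)$. $\square$

For $m=2r$ the logarithmic loss cannot be avoided. This is a discrete relative of Sard's theorem at the limiting smoothness (Bates [1]). Entropy bounds for critical values go back to Yomdin [11], and here they correspond to the bound $CR^m$.

**Lemma 2** Let $m=2r$. An $r$-admissible subset of a cube of side $R\ge1$ has at most $CR^m/\log^m(2R)$ points.

**Proof.** For integers $j\ge0$ let

$$
A_j=\inf\frac{\operatorname{vol}(Z+2^jB)}{\#Z},
$$

the infimum being over all nonempty admissible sets. Their points are at mutual distance at least $1$, so $A_0\ge c$. We shall show that $A_j\ge c(j+1)^m$.

Fix a nonempty admissible $Z$ with map $\tau$, and let $u(x)=\operatorname{dist}(x,Z)$. Define $\tilde\tau:\mathbb R^m\to\mathbb R^r$ by the infimal convolutions

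$$
\tilde\tau_i(x)=\min_{z\in Z}\{\tau_i(z)+2|x-z|^2\}.
$$

From $|z-z'|^2\le2|x-z|^2+2|x-z'|^2$ we get

$$
\|\tilde\tau(x)-\tau(z)\|\le2|x-z|^2\qquad(x\in\mathbb R^m,\ z\in Z).\tag{2}
$$

Suppose the minimum defining $\tilde\tau_i(x)$ is attained at distance $t$ from $x$. Comparison with a nearest point of $Z$ gives $2t^2\le(t+u(x))^2+2u(x)^2$, so $t\le3u(x)$. Hence $|\nabla\tilde\tau_i|\le12u$ almost everywhere.

Let $\rho=2^j$. For $k\in\mathbb Z^r$ put $Z_k=\{z\in Z:\tau(z)\in\rho^2(k+[0,1)^r)\}$. These sets are admissible, they partition $Z$, and $\#Z_k\le\rho^{2r}=\rho^m$. With $\zeta(t)=\min\{1,t_+\}$ define

$$
\chi_k(x)=\zeta\big(2-u(x)/\rho\big)\,\zeta\big(4-\|\tilde\tau(x)/\rho^2-k\|\big).
$$

Each $\chi_k$ is Lipschitz with compact support, and by (2) it equals $1$ on $Z_k+\rho B$. For any given point, all but at most $9^r$ of the $\chi_k$ vanish near it. The gradient of the first factor vanishes outside $\{\rho\le u\le2\rho\}$, and on that set it is at most $1/\rho\le u/\rho^2$. Therefore

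$$
\sum_k|\nabla\chi_k|\le C\,\frac{u}{\rho^2}\,\mathbf 1_{\{u\le2\rho\}}\quad\text{almost everywhere.}
$$

The Sobolev inequality yields

$$
C\int|\nabla\chi_k|\ge(A_j\,\#Z_k)^{1-1/m}\ge A_j^{1-1/m}\,\frac{\#Z_k}{\rho}.
$$

Summing over $k$, we obtain

$$
A_j^{1-1/m}\,\#Z\le C\int_{\{u\le2^{j+1}\}}2^{-j}u.
$$

Now sum over $0\le j<J$. The integrands add up to at most $4\cdot\mathbf 1_{\{u\le2^J\}}$. As $Z$ was arbitrary,

$$
A_J\ge c_0\sum_{j<J}A_j^{1-1/m}\qquad(J\ge1)
$$

with a constant $c_0>0$. Choose $0<\gamma\le A_0$ with $\gamma^{1/m}\le c_0/(m2^m)$. If $A_j\ge\gamma(j+1)^m$ for all $j<J$, then

$$
A_J\ge c_0\gamma^{1-1/m}J^m/m\ge\gamma(J+1)^m.
$$

By induction this holds for every $J$.

Finally let $Z$ lie in a cube of side $R$, and let $2^J\le R<2^{J+1}$. Then $\gamma(J+1)^m\,\#Z\le(3R)^m$, which proves the lemma. $\square$

The next lemma is the main step towards the upper bound. The sets in it may have very different sizes and shapes, so Lemma 2 cannot be applied to them directly. We apply it on ranges of scales over which the shape hardly changes.

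**Lemma 3** Let $M=2^L$ with an integer $L\ge1$, let $Q=[0,M]^m$, and let $\sigma:Q\to\mathbb R^r$ be any bounded map. For $z\in Q$ let $W(z)$ be the set of all finite convex combinations

$$
\sum_i\mu_i\sigma(y_i)\qquad\text{with }y_i\in Q\text{ and }\sum_i\mu_i|y_i-z|^2\le1.
$$

Then some set of at most $C\,\Phi_{m,r}(M)$ points meets every $W(z)$.

**Proof.** The sets $W(z)$ are convex. Since $\sigma(y)\in W(z)$ whenever $|y-z|\le1$, the image of a $1$-net of $Q$ meets them all. Thus $CM^m$ points suffice.

Let $k\le r$ be the dimension of $H=\operatorname{conv}\sigma(Q)$. Then

$$
\sigma(z)+\frac{H-\sigma(z)}{mM^2}\subseteq W(z)\subseteq H.
$$

By John's theorem in the affine hull of $H$, at most $CM^{2k}$ points of a suitable lattice meet all these sets. This settles the case $m\ne2r$. It also settles the case $m=2r$, $k<r$, because $M^{m-2}\le CM^m/L^m$. Assume from now on that $m=2r$ and $k=r$.

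*Step 1. Local shapes.* For $z\in Q$ and integers $0\le l\le L$ put

$$
E_l(z)=\operatorname{cl}\operatorname{conv}\left\{\frac{\sigma(y)-\sigma(y')}{4^l+|y-z|^2+|y'-z|^2}:\ y,y'\in Q\right\}.
$$

These are symmetric convex bodies, and they decrease as $l$ grows. Comparing denominators gives

$$
E_0(z)\subseteq4^lE_l(z),\qquad E_l(z')\subseteq(4m+1)E_l(z)\ \text{ if }|z-z'|\le\sqrt m\,2^l.\tag{3}
$$

Taking $y'=z$ gives

$$
\sigma(y)-\sigma(z)\in(4^l+|y-z|^2)E_l(z),\qquad W(z)\subseteq\sigma(z)+2E_0(z).\tag{4}
$$

If $t\ge\max\{1,|y-z|^2\}$, then $\sigma(z)+(\sigma(y)-\sigma(z))/t\in W(z)$. Hence $E_0(z)\subseteq\operatorname{cl}(W(z)-W(z))$. Apply John's theorem to $\operatorname{cl}W(z)$. It gives $E_0(z)\subseteq2r\mathcal E$ and $v+\frac12\mathcal E\subseteq W(z)$, so

$$
W(z)\text{ contains a translate of }E_0(z)/(4r).\tag{5}
$$

*Step 2. Choice of scales.* For $i\ge0$ put $l_i=L-\lfloor L/2^i\rfloor$ and $D_i=l_{i+1}-l_i\ge0$. Then $l_0=0$ and $D_i+1\ge L/2^{i+1}$. Let $q=2^{r(m+1)}$. The *type* of $z$ is the least $i\ge0$ such that

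$$
\operatorname{vol}E_0(z)<q^{i+1}\operatorname{vol}E_{l_{i+1}}(z).
$$

It exists because $\operatorname{vol}E_L(z)>0$. A point of type $i$ satisfies

$$
\operatorname{vol}E_0(z)\ge q^i\operatorname{vol}E_{l_i}(z),\qquad \operatorname{vol}E_{l_i}(z)<q\operatorname{vol}E_{l_{i+1}}(z).\tag{6}
$$

Fix $i$ and divide $Q$ into cubes of side $2^{l_{i+1}}$. Let $T$ be one of them, and let $T_i$ be the set of its points of type $i$, which we assume nonempty. Write $s=2^{l_i}$.

By John's theorem and (3), we can choose linear coordinates in $\mathbb R^r$, depending on $i$ and $T$, such that $cB\subseteq E_{l_{i+1}}(z)\subseteq CB$ for all $z\in T$. For $z\in T_i$ the body $E_{l_i}(z)$ contains $cB$ and, by (6), has volume at most $C$. A convex set that contains $cB$ and a vector $v$ has volume at least $c|v|$. So there is a constant $\kappa$, depending only on $r$, such that

$$
E_{l_i}(z)\subseteq[-\kappa,\kappa]^r,\qquad cB\subseteq E_0(z),\qquad \operatorname{vol}E_0(z)\ge cq^i\qquad(z\in T_i).\tag{7}
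$$

*Step 3. The sets $W(z)$, $z\in T_i$, lie in few cubes.* Choose a maximal set $Z\subseteq T_i$ whose values under $\sigma$ have mutual distances at least $2\kappa s^2$ in the maximum norm. It is finite, as $\sigma$ is bounded. For distinct $z,z'\in Z$, relations (4) and (7) give

$$
2\kappa s^2\le\|\sigma(z)-\sigma(z')\|\le\kappa(s^2+|z-z'|^2).
$$

Thus $|z-z'|\ge s$, and the right-hand side is at most $2\kappa|z-z'|^2$. Consequently $Z/s$ is admissible, with $\tau(z/s)=\sigma(z)/(2\kappa s^2)$. It lies in a cube of side $2^{D_i}$, so Lemma 2 gives

$$
\#Z\le\frac{C\,2^{mD_i}}{(D_i+1)^m}.\tag{8}
$$

By (3), (4) and (7), $W(z)\subseteq\sigma(z)+2\kappa s^2[-1,1]^r$ for $z\in T_i$. By the maximality of $Z$, each of these sets lies in one of the cubes

$$
\sigma(z')+4\kappa s^2[-1,1]^r,\qquad z'\in Z.\tag{9}
$$

*Step 4. Few points are needed in each cube.* Let $z\in T_i$. By (7), $E_0(z)$ contains $cB$ and a vector of maximum norm at least $cq^{i/r}=c\,2^{(m+1)i}$. By (5), there is therefore a constant $\gamma>0$, depending only on $r$, such that $W(z)$ contains a translate of

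$$
[-v,v]+[-\gamma,\gamma]^r
$$

for some vector $v$ with a coordinate $|v_\nu|\ge\gamma2^{(m+1)i}$.

Let $\Lambda_\nu$ be the rectangular lattice with spacing $\gamma2^{(m+1)i}$ in coordinate $\nu$ and spacing $\gamma$ in the others. Then $W(z)$ meets $\Lambda_\nu$: move along the segment to adjust coordinate $\nu$, and round the remaining ones.

Each cube (9) contains such a set $W(z)$, so neither spacing exceeds its side. It therefore contains at most $Cs^{2r}2^{-(m+1)i}$ points of $\Lambda_1\cup\dots\cup\Lambda_r$. Together with (8) and $2r=m$, this shows that all $W(z)$ with $z\in T_i$ are met by at most

$$
C\,\frac{2^{mD_i}s^m}{(D_i+1)^m}\,2^{-(m+1)i}\le C\,\frac{\operatorname{vol}T}{L^m}\,2^{-i}
$$

points. Summation over $T$ and then over $i$ gives $CM^m/L^m$. $\square$

We now return to convex sets, using the nearest point parametrization of [5, 6].

**Lemma 4** Let $n\ge2$, and let $\Delta\subseteq\mathbb R^r$ be bounded and convex. Let $(S(\sigma))_{\sigma\in\Delta}$ be as in Definition 1, and suppose that its graph $\{(p,\sigma):\sigma\in\Delta,\ p\in S(\sigma)\}$ is convex. For $0<\delta\le1/2$ there is a $\delta$-sufficient set with at most $C\,\Phi_{n-1,r}(\delta^{-1/2})$ points.

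**Proof.** The case where $P$ is a point is trivial, so assume $0\in P$ and $\operatorname{diam}P=1$. For $w$ on the boundary of $[-2,2]^n$ let $p(w)$ be the nearest point of $P$. Put $e(w)=w-p(w)$ and $d(w)=e(w)/|e(w)|$.

Then $|e(w)|\ge1$, and $p(w)$ maximizes $\langle d(w),\cdot\rangle$ on $P$. Every unit vector $d$ equals some $d(w)$, as one sees by following the ray in direction $d$ from a maximizer of $\langle d,\cdot\rangle$. Moreover,

$$
0\le\langle d(w),p(w)-p(w')\rangle\le\langle e(w)-e(w'),p(w)-p(w')\rangle\le\tfrac14|w-w'|^2.
$$

Let $M$ be the least power of $2$ with $4/M^2\le\delta$. Parametrize a facet of $[-2,2]^n$ by $Q=[0,M]^{n-1}$ through a similarity of ratio $4/M$. In these parameters

$$
\langle d(z),p(z)-p(y)\rangle\le\delta|z-y|^2.
$$

Choose $\sigma(z)\in\Delta$ with $p(z)\in S(\sigma(z))$. If $\sigma'=\sum\mu_i\sigma(y_i)$ represents a point of $W(z)$, then $p'=\sum\mu_ip(y_i)$ belongs to $S(\sigma')$ by convexity of the graph, and

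$$
\langle d(z),p'\rangle\ge\langle d(z),p(z)\rangle-\delta.
$$

Apply Lemma 3 to each of the $2n$ facets and discard the points outside $\Delta$, which belong to no $W(z)$. The remaining points satisfy (1). $\square$

## 3 The general case

We work under the assumptions of [4], with $X=\mathbb R^n$ and $n\ge2$. Thus $Y$ is a separated locally convex space, ordered by a closed convex cone $K$ with dual cone $K^*$, and:

* $f:\mathbb R^n\to\overline{\mathbb R}$ and $g:Y\to\overline{\mathbb R}$ are proper, convex and lower semicontinuous, and $g$ is $K$-increasing;
* $h:\mathbb R^n\to Y\cup\{\infty_Y\}$ is proper and $K$-convex;
* for every $\lambda\in K^*$ the function $\lambda h$, equal to $\langle\lambda,h(\cdot)\rangle$ on $\operatorname{dom}h$ and to $+\infty$ elsewhere, is lower semicontinuous;
* $F=f+g\circ h$ is proper, where $g(\infty_Y)=+\infty$.

With stars denoting Fenchel conjugates, the regularity condition of [4] reads

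$$
(RC)\qquad\operatorname{epi}f^*+\bigcup_{\lambda\in K^*}\big(\operatorname{epi}(\lambda h)^*+(0,g^*(\lambda))\big)\ \text{ is closed.}
$$

Let $\Delta=\{\sigma\in\mathbb R^3_+:\sigma_1+\sigma_2+\sigma_3=1\}$ be the triangle of splittings. For $x\in\operatorname{dom}F$ and $\varepsilon\ge0$ put

$$
S(\sigma)=\partial_{\varepsilon\sigma_1}f(x)+\bigcup_{\lambda\in K^*\cap\partial_{\varepsilon\sigma_3}g(h(x))}\partial_{\varepsilon\sigma_2}(\lambda h)(x).\tag{10}
$$

**Theorem 1** ([4, Theorems 2 and 3]) Condition $(RC)$ holds if and only if $\partial_\varepsilon F(x)=\bigcup_{\sigma\in\Delta}S(\sigma)$ for all $x\in\operatorname{dom}F$ and all $\varepsilon\ge0$.

In all our examples $f$ and $h$ are finite and continuous, and $g$ is finite and continuous at $h(0)$. The classical formula for $F^*$ with attained minimum then holds [12, Section 2.8]. By [4, Theorem 1] it is equivalent to $(RC)$, so the examples satisfy $(RC)$.

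For $0<\delta\le1/2$ set

$$
\omega_n(\delta)=\begin{cases}\delta^{-(n-1)/2},&2\le n\le4,\\ \delta^{-2}/\log^4(1/\delta),&n=5,\\ \delta^{-2},&n\ge6.\end{cases}
$$

Up to constant factors this is $\Phi_{n-1,2}(\delta^{-1/2})$.

**Theorem 2** Suppose that $(RC)$ holds, $x\in\operatorname{int}\operatorname{dom}F$, $\varepsilon>0$ and $0<\delta\le1/2$. Then the family (10) has a $\delta$-sufficient set of at most $C\omega_n(\delta)$ splittings, where $C$ depends only on $n$.

**Proof.** By Theorem 1 the union of the family is the compact convex set $\partial_\varepsilon F(x)$. We have $p\in S(\sigma)$ exactly when there are $p_1,p_2$ and $\lambda\in K^*$ with $p=p_1+p_2$ and

$$
\begin{aligned}
\langle p_1,x'-x\rangle&\le f(x')-f(x)+\varepsilon\sigma_1&&(x'\in\operatorname{dom}f),\\
\langle p_2,x'-x\rangle&\le\langle\lambda,h(x')-h(x)\rangle+\varepsilon\sigma_2&&(x'\in\operatorname{dom}h),\\
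\langle\lambda,y-h(x)\rangle&\le g(y)-g(h(x))+\varepsilon\sigma_3&&(y\in\operatorname{dom}g).
\end{aligned}
$$

These inequalities are affine in $(p_1,p_2,\lambda,\sigma)$, so the graph of $S$ is convex. Lemma 4 applies with $r=2$. $\square$

For the converse we turn admissible sets into convex functions. Let $m=n-1$ and $R\ge1$, and take $Z=\{z_1,\dots,z_N\}$ from Lemma 1. Translate $\tau$ so that each of its coordinates has minimum $0$. Let $d_j\in\mathbb R^n$ be a unit vector whose first $m$ coordinates form $z_j/(2\sqrt mR)$, and put $t_j=\tau(z_j)/(8mR^2)$. Since $1-\langle d_i,d_j\rangle=\frac12|d_i-d_j|^2$, we have

$$
N\ge c\,\Phi_{m,r}(R),\qquad t_j\in[0,\tfrac18]^r,\qquad\frac1{8mR^2}\le\|t_i-t_j\|\le1-\langle d_i,d_j\rangle\quad(i\ne j).\tag{11}
$$

**Lemma 5** Let $a\in[0,1]^N$ satisfy $|a_i-a_j|\le1-\langle d_i,d_j\rangle$ for all $i,j$, and define

$$
\varphi_a(x)=\max\Big\{0,\ \max_j(\langle d_j,x\rangle-a_j)\Big\}.
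$$

Let $\lambda,t\ge0$. Every $p\in\partial_t(\lambda\varphi_a)(0)$ satisfies

$$
|p|\le\lambda,\qquad\langle d_j,p\rangle\le\lambda-(t-\lambda a_j)_-\quad\text{for all }j.
$$

If $t\ge\lambda a_j$, then $\lambda d_j\in\partial_t(\lambda\varphi_a)(0)$.

**Proof.** We have $\varphi_a(0)=0$ and $\varphi_a\le|\cdot|$, which gives $|p|\le\lambda$. The assumption on $a$ implies $\varphi_a(d_j)=1-a_j$, so $\langle d_j,p\rangle\le\lambda+t-\lambda a_j$. Together these give the second estimate. The last assertion follows from $\varphi_a\ge\langle d_j,\cdot\rangle-a_j$. $\square$

**Theorem 3** Let $Y=\mathbb R$, $K=\mathbb R_+$, $\varepsilon>0$ and $g(y)=\varepsilon\max\{y,\frac32y-1\}$. For every $0<\delta\le1/2$ there are piecewise linear convex functions $f,h:\mathbb R^n\to\mathbb R$ such that $(RC)$ holds and every $\delta$-sufficient set for (10) at $x=0$ has at least $c\,\omega_n(\delta)$ elements. The constant $c>0$ depends only on $n$.

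**Proof.** Multiplying $f$, $g$ and the tolerance by a positive number multiplies all the sets $S(\sigma)$ by that number. We may therefore take $\varepsilon=1$. After decreasing $c$, we may also assume $\delta\le1/(250m)$.

Use (11) with $r=2$ and $R=(250m\delta)^{-1/2}$. Then $N\ge c\,\omega_n(\delta)$, and the points $t_j=(a_j,b_j)$ are more than $30\delta$ apart. Take

$$
f=\varphi_a,\qquad h=\varphi_b,\qquad P=\partial_1F(0).
$$

The conjugate of $g$ equals $2(\lambda-1)$ on $[1,\frac32]$ and $+\infty$ elsewhere. Hence

$$
\partial_{\sigma_3}g(0)=[1,\lambda(\sigma)],\qquad\lambda(\sigma)=1+\sigma_3/2.
$$

By Lemma 5, $P\subseteq\frac52B$, so $\operatorname{diam}P\le5$.

Fix $j$, and put $\theta=1/(2+b_j)\in[\frac13,\frac12]$ and $\lambda_j=\theta(3-a_j)\in[1,\frac32]$. The triple $(a_j,\lambda_jb_j,2\lambda_j-2)$ belongs to $\Delta$. By Lemma 5 the corresponding set (10) contains $(1+\lambda_j)d_j$. Thus

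$$
\max_{p\in P}\langle d_j,p\rangle\ge1+\lambda_j.\tag{12}
$$

For an arbitrary $\sigma\in\Delta$ write $u=\sigma_1-a_j$ and $v=\sigma_2-\lambda(\sigma)b_j$. The equation $\sigma_1+\sigma_2+\sigma_3=1$ becomes $\lambda(\sigma)=\lambda_j-\theta(u+v)$. The function $\lambda\mapsto\lambda-(\sigma_2-\lambda b_j)_-$ is nondecreasing. Lemma 5 therefore gives, for every $p\in S(\sigma)$,

$$
\begin{aligned}
\langle d_j,p\rangle&\le1-u_-+\lambda(\sigma)-v_-\\
&=1+\lambda_j-(\theta u+u_-)-(\theta v+v_-)\le1+\lambda_j-\tfrac13(|u|+|v|).
\end{aligned}\tag{13}
$$

Let $\Sigma$ be $\delta$-sufficient. By (1), (12) and (13), for each $j$ there is $\sigma\in\Sigma$ with $|u|+|v|\le15\delta$. Since $\lambda(\sigma)\ge1$,

$$
\big\|\big(\sigma_1,\ \sigma_2/\lambda(\sigma)\big)-t_j\big\|\le15\delta.\tag{14}
$$

No $\sigma$ satisfies (14) for two different indices, so $\#\Sigma\ge N$. $\square$

**Remark 1** The point $x$ is $\varepsilon$-optimal for $F-\langle p,\cdot\rangle$ exactly when $p\in P=\partial_\varepsilon F(x)$. A $\delta$-sufficient set thus gives one optimality test for all linear perturbations. Membership of $p$ in the closed convex hull of the retained sets is sufficient, and distance at most $\delta\operatorname{diam}P$ from that hull is necessary.

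**Remark 2** If the splittings must be chosen before the data are known, the order is $\delta^{-2}$ for every $n\ge2$.

For the lower bound, repeat the proof of Theorem 3 with $N=1$ and an arbitrary $t_1\in[0,\frac18]^2$. By (14), the points $(\sigma_1,\sigma_2/\lambda(\sigma))$, $\sigma\in\Sigma$, must be $15\delta$-dense in this square.

For the upper bound take the grid $\Sigma=\{\sigma\in\Delta:k\sigma\in\mathbb Z^3\}$ with $k=\lceil3/\delta\rceil$. Given $\sigma\in\Delta$, round the coordinates of $(k-3)\sigma$ upwards and increase one of them until their sum is $k$. This yields $\sigma'\in\Sigma$ of the form $(1-\frac3k)\sigma+\frac3k\sigma''$ with $\sigma''\in\Delta$. Under the assumptions of Theorem 2, the case $\varepsilon=0$ of Theorem 1 gives $S(\sigma'')\supseteq\partial F(x)\ne\emptyset$. By convexity of the graph, every point of $S(\sigma)$ is within $\delta\operatorname{diam}P$ of $S(\sigma')$.

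Knowledge of the data therefore improves the worst-case order exactly when $n\le5$.

## 4 Special cases

Throughout this section $n\ge2$, $\varepsilon>0$ and $0<\delta\le1/2$. The *worst-case number of splittings* of a formula is the supremum of the least size of a $\delta$-sufficient set. It is taken over all spaces $Y$, all data of the indicated form satisfying $(RC)$, and all $x\in\operatorname{int}\operatorname{dom}F$. Orders are meant up to positive factors depending only on $n$. We put

$$
\omega_n'(\delta)=\begin{cases}\delta^{-1/2},&n=2,\\ \delta^{-1}/\log^2(1/\delta),&n=3,\\ \delta^{-1},&n\ge4,\end{cases}
$$

which has the order of $\Phi_{n-1,1}(\delta^{-1/2})$. As before, it is enough to prove the lower bounds for small $\delta$.

### 4.1 Composition with a linear operator

Let $K=\{0\}$ and let $h=A$ be linear. By [4, Theorem 5], under $(RC)$

$$
\partial_\varepsilon(f+g\circ A)(x)=\bigcup_{s\in[0,1]}\big(\partial_{\varepsilon s}f(x)+A^*\partial_{\varepsilon(1-s)}g(Ax)\big).\tag{15}
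$$

**Theorem 4** The worst-case number of splittings in (15) has order $\omega_n'(\delta)$. The lower bound holds with $A$ the identity of $\mathbb R^n$ and $f,g$ real-valued and piecewise linear.

**Proof.** The graph is convex as in Theorem 2, so Lemma 4 with $r=1$ gives the upper bound.

For the lower bound let $\varepsilon=1$ and $x=0$. Use (11) with $r=1$ and $R=(250m\delta)^{-1/2}$. Put $a_j=t_j$, $b_j=1-t_j$, $f=\varphi_a$ and $g=\varphi_b$. By Lemma 5 the union (15) lies in $2B$ and contains $2d_j$. On its member with parameter $s$,

$$
\langle d_j,p\rangle\le2-(s-t_j)_--(t_j-s)_-=2-|s-t_j|.
$$

A $\delta$-sufficient set thus contains a point within $4\delta$ of each $t_j$, and these $N$ points are distinct. $\square$

### 4.2 The case $f\equiv0$

By [4, Theorem 7], under $(RC)$

$$
\partial_\varepsilon(g\circ h)(x)=\bigcup_{s\in[0,1]}\ \bigcup_{\lambda\in K^*\cap\partial_{\varepsilon(1-s)}g(h(x))}\partial_{\varepsilon s}(\lambda h)(x).\tag{16}
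$$

**Theorem 5** The worst-case number of splittings $s$ in (16) has order $\omega_n'(\delta)$. The lower bound holds with $Y=\mathbb R$, $K=\mathbb R_+$ and $g,h$ real-valued and piecewise linear.

**Proof.** The upper bound again follows from Lemma 4 with $r=1$.

Let $\varepsilon=1$ and $x=0$. Take $t_j$ as in the preceding proof, $b_j=t_j$, $h=\varphi_b$, and $g$ as in Theorem 3. For fixed $j$ put

$$
\theta=\frac1{2+b_j},\qquad\lambda(s)=\frac{3-s}2,\qquad v=s-\lambda(s)b_j.
$$

Then $\lambda(s)=\theta(3-v)$. By Lemma 5 the union (16) lies in $\frac32B$, and its member with $s=3\theta b_j$ contains $3\theta d_j$. As in (13), every $p$ in the member with parameter $s$ satisfies

$$
\langle d_j,p\rangle\le\lambda(s)-v_-\le3\theta-|v|/3.
$$

Hence a $\delta$-sufficient set contains, for each $j$, a point $s$ with $|s/\lambda(s)-t_j|\le9\delta$. These points are distinct. $\square$

### 4.3 The convex optimization problem with cone constraints

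Minimizing $f$ subject to $h(x)\in-K$ corresponds to taking for $g$ the indicator function of $-K$. At a feasible $x$, the multipliers in (10) are the $\lambda\in K^*$ with $-\langle\lambda,h(x)\rangle\le\varepsilon\sigma_3$; this gives the formula of [4, Theorem 9]. The third share now measures only the violation of complementary slackness, but the order remains that of the general case.

**Theorem 6** For this choice of $g$ the worst-case number of splittings in (10) has order $\omega_n(\delta)$. The lower bound holds for a piecewise linear objective and a single piecewise linear inequality, at a strictly feasible point.

**Proof.** The upper bound is Theorem 2.

Let $\varepsilon=1$, $x=0$, $Y=\mathbb R$ and $K=\mathbb R_+$, and assume $\delta\le1/(600m)$. Use (11) with $r=2$ and $R=(600m\delta)^{-1/2}$, so that the points $t_j=(a_j,b_j)$ are at least $75\delta$ apart. Take $f=\varphi_a$ and $h=\varphi_b-2$. The multipliers in (10) form the interval $[0,\lambda(\sigma)]$, where now $\lambda(\sigma)=\sigma_3/2$. By Lemma 5 the union of the family lies in $\frac32B$.

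Define $\theta,u,v$ as in the proof of Theorem 3, and put $\lambda_j=\theta(1-a_j)$. The splitting $(a_j,\lambda_jb_j,2\lambda_j)$ gives (12). Again $\lambda(\sigma)=\lambda_j-\theta(u+v)$, so (13) holds too.

A $\delta$-sufficient set therefore contains, for each $j$, a splitting with $|u|+|v|\le9\delta\le\frac18$. For this splitting $\lambda(\sigma)=\theta(1-a_j-u-v)\ge\frac14$, and so

$$
\big\|\big(\sigma_1,\ \sigma_2/\lambda(\sigma)\big)-t_j\big\|\le36\delta.
$$

Different indices require different splittings, which proves the lower bound. $\square$

## 5 Conclusions

For every $n\ge2$ we have found the worst-case order of the number of splittings needed to approximate, by a convex hull, the $\varepsilon$-subdifferential in the formula of [4] and in its three special cases. The better of the grid estimate and the polyhedral estimate is sharp except in one dimension. That dimension is five for three tolerances and three for two tolerances, and the exact gains there are $\log^4(1/\delta)$ and $\log^2(1/\delta)$. The results concern interior points of the domain, where the $\varepsilon$-subdifferential is bounded. The extremal examples depend on $\delta$, and we have not determined how the constants depend on $n$.

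## References

[1] S. M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, Proceedings of the American Mathematical Society 117, pp. 279–283, 1993.

[2] J. M. Borwein, R. S. Burachik, L. Yao, Conditions for zero duality gap in convex programming, arXiv:1211.4953, 2013.

[3] R. I. Boţ, S.-M. Grad, Lower semicontinuous type regularity conditions for subdifferential calculus, Optimization Methods and Software 25, pp. 37–48, 2010.

[4] R. I. Boţ, I. B. Hodrea, G. Wanka, ε-optimality conditions for composed convex optimization problems, Preprint 2007-15, Chemnitz University of Technology, 2007.

[5] E. M. Bronshtein, L. D. Ivanov, The approximation of convex sets by polyhedra, Siberian Mathematical Journal 16, pp. 852–853, 1975.

[6] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, Journal of Approximation Theory 10, pp. 227–236, 1974.

[7] L. C. Evans, R. F. Gariepy, Measure theory and fine properties of functions, CRC Press, 1992.

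[8] J.-B. Hiriart-Urruty, ε-subdifferential calculus, in: Convex Analysis and Optimization, Research Notes in Mathematics 57, Pitman, pp. 43–92, 1982.

[9] F. John, Extremum problems with inequalities as subsidiary conditions, in: Studies and Essays Presented to R. Courant on his 60th Birthday, Interscience, pp. 187–204, 1948.

[10] H. Whitney, A function not constant on a connected set of critical points, Duke Mathematical Journal 1, pp. 514–517, 1935.

[11] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Mathematische Annalen 264, pp. 495–515, 1983.

[12] C. Zălinescu, Convex analysis in general vector spaces, World Scientific, 2002.
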